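# Block Cimmino is optimal up to one round among parallel linear solvers with limited communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rows of a nonsingular system $Ax=b$ of order $n$ are distributed over $p\ge2$ processors. In $k$ rounds of communication, the block Cimmino method with Chebyshev acceleration reduces the error, in the energy norm of the preconditioned matrix $HA$, by the factor $1/T_k(\xi)$. Here $\xi=(\kappa+1)/(\kappa-1)$, and $\kappa$ is the ratio of known bounds on the spectrum of $HA$. We prove that, for fixed $p,k,\kappa$ and $n\to\infty$, no solver has a worst-case factor below $1/T_{k+1}(\xi)-o(1)$ on matrices with at most $s\ge2$ nonzeros per row, as long as it sends $o(n\max\{s,\log n\})$ bits. The solver may be randomized, may compute without limit, may send arbitrary functions of its data, and may spend part of its bits on a preprocessing stage whose rounds are not counted. A nonasymptotic version applies when there are more processors than the roughly $K$ iterations required, and $40\le s\le n/(4K)$. Saving a fixed fraction of the rounds then costs $\Omega(ns)$ bits, which up to the word length is the cost of sending the whole matrix. We also show how to reduce the cost of the inner solves while nearly preserving the bound on the rounds.

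*Key words:* row-projection method, block Cimmino method, parallel iterative solver, communication rounds, lower bounds, inner iterations.

## 1 Introduction

We study the parallel solution of a nonsingular linear system

$$Ax=b,\qquad A^T=[A_1^T,\dots,A_p^T], \tag{1}$$

of order $n$, where processor $i$ holds the row block $A_i$ and the corresponding part $b_i$ of the right hand side. The block Cimmino method [1,5] works with the equivalent system

$$HAx=Hb,\qquad H=[A_1^+,\dots,A_p^+]. \tag{2}$$

The matrix $HA$ is a sum of orthogonal projectors and is positive definite. A product with it takes one local least squares solve on each processor and one global summation. Suppose that the ends of an interval containing its spectrum have ratio $\kappa$. Starting from zero, $k$ steps of Chebyshev or Conjugate Gradient (CG) acceleration give

$$\|x_k-x^*\|_{HA}\le\frac{\|x^*\|_{HA}}{T_k(\xi)},\qquad \xi=\frac{\kappa+1}{\kappa-1}, \tag{3}$$

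where $x^*$ is the solution, $\|x\|_{HA}^2=x^THAx$, and $T_k$ is the Chebyshev polynomial.

Bergamaschi, Moret and Zilli [4] use this solver inside an Inexact Quasi-Newton method, with a preconditioner that is built only once. Their experiments meet two obstacles. With general blocks, the local solves take almost all the time. With row-orthogonal blocks these solves are trivial, but the global summations take more than half the time on 16 processors. This raises the question whether so many rounds of communication are necessary. A processor knows its rows completely, so it could send sketches, coarse spaces or low-rank corrections, or help to build a better preconditioner in advance.

The known optimality results do not answer this question. Krylov methods are optimal when the matrix is accessible only through products with vectors; see [14] for deterministic and [6,8] for randomized algorithms. For distributed problems, Arjevani and Shamir [2] and Scaman et al. [16] prove that order $\sqrt\kappa\log(1/\varepsilon)$ rounds are needed, but they restrict the vectors that a processor may form. Without that restriction, [2] treats a single round. Similarly, the quadratic memory bound of [7] concerns a single pass over the rows. The lower bounds of [10,17] allow arbitrary messages, but concern the number of bits and do not yield the iteration count in (3). On the algorithmic side, the accelerated consensus method of [3] has the same asymptotic factor as (3).

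We prove a lower bound that restricts only the total length of the messages. It matches (3) up to one round. To our knowledge, even the order $\sqrt\kappa\log(1/\varepsilon)$ was not known for unrestricted solvers that can afford to exchange many vectors in each round.

Three ideas in the proof come from earlier work. The weights on Chebyshev points in Section 5 are a symmetric variant of those showing that the CG bound is sharp [12]. Revealing one link of a chain in each round comes from pointer chasing [15]. Revealing extra information in directions of large conditional variance comes from [9,11]. The main new step is to do the latter for orthogonal matrices with a log-determinant potential. This gives a covariance bound that does not deteriorate along a product of such matrices.

Section 2 describes the model and Section 3 states the lower bounds. Section 4 deals with the local solves. The hard systems are built in Section 5, and the probabilistic argument is given in Appendix A.

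## 2 Parallel solvers and the accelerated Cimmino method

The processors communicate through a board that all of them can read. In a *round*, they simultaneously append one binary word each. A word may be any measurable function of the processor's data, the previous contents of the board, and shared or private random coins. It is taken from a prefix-free set determined by the previous contents, so that its end can be recognized. One round can thus simulate an MPI_ALLREDUCE, or any simultaneous exchange of messages.

A *$(k,B)$-solver* works in two stages.

1. **Preprocessing.** Processor $i$ knows only $A_i$. Any finite number of rounds is allowed, and the board determines when the stage ends.
2. **Solution.** Processor $i$ receives $b_i$, and $k$ rounds follow. The answer $\hat x$ is a function of the board and the shared coins.

At most $B$ bits are written in the two stages together.

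Let $p$ divide $n$. We denote by $\mathcal S(n,p,s,\kappa)$ the set of systems (1) with $p$ blocks of equal size and at most $s$ nonzeros per row, such that

$$A_iA_i^T=I,\qquad \operatorname{spec}(HA)\subset[1-1/\xi,\ 1+1/\xi],\qquad \|b\|=1. \tag{4}$$

Norms without a subscript are Euclidean. The ends of the interval in (4) have ratio $\kappa$. On this class $H=A^T$, so $\|x^*\|_{HA}=1$ and $\|\hat x-x^*\|_{HA}=\|b-A\hat x\|$. A lower bound for this class also holds for every larger one. We say that a solver has *accuracy* $\varepsilon$ if, for every system in the class, $\|\hat x-x^*\|_{HA}\le\varepsilon$ with probability at least $2/3$.

ALGORITHM: CHEBYSHEV-CIMMINO

Set $x_0=0$ and $t_j=T_j(\xi)$.

FOR $j=0,\dots,k-1$ DO

- processor $i$ writes $A_i^+(b_i-A_ix_j)$, and $g_j$ is the sum of these vectors;
- if $j=0$ then $x_1=g_0$, else $x_{j+1}=\big(2\xi t_j(x_j+g_j)-t_{j-1}x_{j-1}\big)/t_{j+1}$.

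END FOR

With $G=\xi(I-HA)$ we have $\|G\|\le1$ and $x^*-x_k=T_k(G)x^*/t_k$, which gives (3).

Finite words suffice. A perturbation of $g_j$ reaches $x_k$ multiplied by $2\xi t_jU_{k-1-j}(G)/t_k$, or by half of this if $j=0$, where $U_l$ is the Chebyshev polynomial of the second kind. Since $\xi t_j\le t_k$, this matrix has norm at most $2(k-j)$. Let $0<\varepsilon'\le1/2$, and round each message to an $\varepsilon'/(3k^2p)$-net of the ball of radius 2. By induction the messages stay in that ball, and we obtain

$$\text{accuracy }\ \frac1{T_k(\xi)}+\varepsilon'\qquad\text{with}\qquad B=O\big(kpn\log(kp/\varepsilon')\big). \tag{5}$$

CG needs no spectral bounds. In exact arithmetic, $k+1$ rounds put $Hb,\dots,(HA)^kHb$ on the board, and these vectors determine its $k$-th iterate.

## 3 Lower bounds

The parameter $q$ below is the number of rounds by which a solver is allowed to be ahead of (3).

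**Assumptions 3.1.** *Let $p\ge2$ divide $n$, let $\kappa>1$ and $k\ge1$, and put $K=k+q$. One of the following holds.*

*(a) $1\le q\le p-1$, $s\ge10$ and $n\ge4Ks$. In this case set*

$$\delta=\frac{10}{s}+1000\,\frac Kq\,\frac{B}{ns}.$$

*(b) $q=1$, $s\ge2$ and $n\ge16K^2$. In this case, with a suitable absolute constant $c_0$, set*

$$\delta=c_0\left(\frac{KB}{n\ln n}+\frac{K^{3/2}}{\sqrt n}\right).$$

**Theorem 3.1.** *Under Assumptions 3.1 there is a probability distribution on $\mathcal S(n,p,s,\kappa)$ such that, for every $(k,B)$-solver and every $\tau\in(0,1)$,*

$$\Pr\left\{\|\hat x-x^*\|_{HA}^2\le\frac{1-\tau}{T_{k+q}(\xi)^2}\right\}\le\frac\delta\tau. \tag{6}$$

The proof occupies Section 5 and Appendix A. We first draw three consequences.

**Corollary 3.2.** *Fix $p\ge2$, $k\ge1$ and $\kappa>1$. Let $n\to\infty$ through multiples of $p$, with any $s=s(n)\in[2,n]$, and suppose that $B/n\to\infty$ and $B=o(n\max\{s,\ln n\})$. Then the infimum $E_n$ of the accuracies of all $(k,B)$-solvers on $\mathcal S(n,p,s,\kappa)$ satisfies*

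$$\frac1{T_{k+1}(\xi)}-o(1)\ \le\ E_n\ \le\ \frac1{T_k(\xi)}+o(1).$$

**Proof.** The upper bound follows from (5). For the lower bound take $q=1$. If $s\le\ln n$, use case (b). Otherwise use case (a) with $s$ replaced by $\min\{s,\lfloor n/(4K)\rfloor\}$, which tends to infinity and is at least $s/(8K)$. In both cases $\delta\to0$. Apply (6) with $\tau=2\delta$. □

The next statement is uniform in $\kappa$ and $\varepsilon$. For $\varepsilon\le1/2$, let $K_\varepsilon$ be the largest integer with $T_{K_\varepsilon}(\xi)\le1/(2\varepsilon)$. As $\varepsilon\to0$, it is asymptotic to the number of steps that (3) requires for accuracy $\varepsilon$. For large $\kappa$ it is about $\frac12\sqrt\kappa\ln(1/\varepsilon)$.

**Corollary 3.3.** *Let $p\ge2$ divide $n$, $s\ge40$ and $n\ge4K_\varepsilon s$. If a $(k,B)$-solver with $1\le k<K_\varepsilon$ has accuracy $\varepsilon$ on $\mathcal S(n,p,s,\kappa)$, then*

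$$B\ \ge\ \frac{\min\{p-1,\ K_\varepsilon-k\}}{4000\,K_\varepsilon}\;ns. \tag{7}$$

**Proof.** Use case (a) with $q=\min\{p-1,K_\varepsilon-k\}$ and $\tau=3/4$. Since $K\le K_\varepsilon$, the event in (6) has probability at least $2/3$. Hence $\delta\ge1/2$, while $10/s\le1/4$. □

For $p>K_\varepsilon$, saving a fixed fraction of the $K_\varepsilon$ rounds therefore costs $\Omega(ns)$ bits. Conversely, $O(ns\log(n\kappa/\varepsilon))$ bits suffice to write the whole system on the board in one round. The threshold is thus sharp up to the word length.

The third consequence concerns sequential row-action methods.

**Corollary 3.4.** *Let $K_\varepsilon\ge1$, and let $n\ge160K_\varepsilon$ be even. Suppose that a randomized algorithm reads the equations in order $R\ge1$ times, keeps $S$ bits between consecutive equations, and obtains its answer from its final state. If it has accuracy $\varepsilon$ on $\mathcal S(n,2,n,\kappa)$, then*

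$$R\ge K_\varepsilon/2\qquad\text{or}\qquad S\ge \frac{n^2}{32000\,K_\varepsilon^3}.$$

**Proof.** Two processors simulate the algorithm by passing its state, which gives a $(2R,2RS)$-solver. If $2R<K_\varepsilon$, apply (7) with $s=\lfloor n/(4K_\varepsilon)\rfloor\ge n/(8K_\varepsilon)$. □

On the class (4), the squared error equals $\sum_i\|A_i\hat x-b_i\|^2$. The results therefore apply to the distributed minimization of a sum of convex quadratics with condition number at most $\kappa$, with no assumption on the form of the iterates. They also apply to solvers for nonlinear systems, since $F(x)=Ax-b$ is a special case. Within the bit budget of Corollary 3.2, a Quasi-Newton outer iteration gains at most one round in the worst case.

## 4 Computational aspects: the inner iterations

We now allow arbitrary row blocks, for which the local solves are the other obstacle found in [4]. In their Poisson test the total number of LSQR iterations rises from 4276 on one processor to 165400 on two. The usual estimate multiplies $\sqrt\kappa$ outer steps by as many as $\operatorname{cond}(A)$ inner steps, apart from logarithms.

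An elementary modification improves this estimate: each local problem is regularized and solved only roughly. Separating communication from local work in this way is in the spirit of gradient sliding [13].

Suppose that the singular values of $A$ lie in $[\sigma,1]$ and the eigenvalues of $HA$ lie in $[\alpha,\omega]$, with these bounds known. Put $\kappa=\omega/\alpha$. Since $HA\succeq A^TA$, we may take $\alpha\ge\sigma^2$. For $0<\tau\le1/2$ define

$$\vartheta=\frac{\tau\sigma^2}{\alpha},\qquad \ell=\Big\lceil\tfrac12\sqrt{1+1/\vartheta}\,\ln\tfrac2\tau\Big\rceil,\qquad \varphi(z)=\frac1{z+\vartheta}\left(1-\frac{T_\ell(1-2z)}{T_\ell(1+2\vartheta)}\right).$$

Then $\varphi$ is a polynomial of degree $\ell-1$. Let $\tilde H$ be obtained from $H$ by replacing each $A_i^+$ with $A_i^T\varphi(A_iA_i^T)$.

**Theorem 4.1.** *Let $0<\varepsilon<1$ and $\tilde\kappa=\kappa(1+\tau)^2/(1-\tau)$. In exact arithmetic, the Chebyshev iteration for $\tilde HAx=\tilde Hb$ gives $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ in $\lceil\frac12\sqrt{\tilde\kappa}\ln(2/\varepsilon)\rceil$ rounds. Each processor performs in all*

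$$O\big(\tau^{-1/2}\ln(2/\tau)\ \sqrt\omega\ \sigma^{-1}\ln(2/\varepsilon)\big)$$

*products with $A_i$ and $A_i^T$.*

**Proof.** Let $W=\operatorname{diag}(A_iA_i^T)$, so that $HA=A^TW^{-1}A$ and $\alpha W\preceq AA^T\preceq\omega W$. Since $\alpha\vartheta I\preceq\tau AA^T$,

$$\frac{\alpha}{1+\tau}(W+\vartheta I)\preceq AA^T\preceq\omega(W+\vartheta I).$$

The choice of $\ell$ gives $|1-(z+\vartheta)\varphi(z)|\le\tau$ on $[0,1]$. Hence the symmetric matrix $\tilde HA=A^T\varphi(W)A$ has its spectrum in $[\alpha(1-\tau)/(1+\tau),\ (1+\tau)\omega]$. This proves the bound on the rounds. Each round takes $2\ell$ local products, and $\ell=O(\sqrt{\alpha/\tau}\,\sigma^{-1}\ln(2/\tau))$. □

For the strip partitions used in [4], $A_iA_j^T=0$ when $|i-j|>1$. Then $HA$ is a sum of two projectors, and we may take $\omega=2$. For fixed $\tau$, the number of local products has the same order as the bound for unpreconditioned CG on the normal equations, which is optimal in terms of $\operatorname{cond}(A)$ [8].

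## 5 Row-orthogonal systems that are hard to solve

We begin with a scalar chain, indexed by $0,\dots,K$.

**Lemma 5.1.** *For $K\ge2$ and $\xi>1$ there are a lower bidiagonal matrix $L$ with rows of unit length, unit vectors $\beta,w\in R^{K+1}$ and a scalar $\theta$ such that*

$$\operatorname{spec}(LL^T)\subset[1-1/\xi,1+1/\xi],\qquad \beta_j=0\ \ (j\ge2),\qquad L^Tw=\theta e_K,\qquad w^T\beta\ge\frac1{T_K(\xi)}.$$

**Proof.** Let $z_i=\cos(i\pi/K)$ for $i=0,\dots,K$. Put $a_0=a_K=1/2$ and $a_i=1$ otherwise. Then $T_K(z_i)=(-1)^i$, and the discrete orthogonality of Chebyshev polynomials gives

$$\sum_i a_i(-1)^if(z_i)=0\qquad\text{if }\deg f<K. \tag{8}$$

Give the functions on these nodes the inner product

$$\langle f,g\rangle=\sum_i\frac{a_if(z_i)g(z_i)}{\xi^2-z_i^2},$$

and use the orthonormal polynomials of degrees $0,\dots,K$ as a basis. Multiplication by $z$ has a symmetric tridiagonal matrix $X$ with eigenvalues $z_i$. Its diagonal vanishes, because nodes and weights are symmetric about zero. Let $L$ be the Cholesky factor of $I-X/\xi$. It is lower bidiagonal and has unit rows, and $LL^T$ has the required spectrum.

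Let $\beta$ and $w$ be the coordinate vectors of the functions $\xi+z$ and $(\xi+z)T_K(z)$ on the nodes. Clearly $\beta_j=0$ for $j\ge2$. The vector $LL^Tw$ represents $(\xi^2-z^2)T_K(z)/\xi$, which by (8) is orthogonal to all polynomials of degree less than $K$. So $LL^Tw$ is a multiple of $e_K$. Since $L$ is lower triangular, the same holds for $L^Tw$.

Put $\Sigma=\sum_ia_i/(\xi-z_i)$. Then

$$\|w\|^2=\|\beta\|^2=\sum_ia_i\frac{\xi+z_i}{\xi-z_i}\le2\xi\Sigma.$$

Applying (8) first to $f=1$ and then to $f=(T_K(\xi)-T_K(z))/(\xi-z)$, we get

$$w^T\beta=\sum_ia_i(-1)^i\frac{\xi+z_i}{\xi-z_i}=2\xi\sum_i\frac{a_i(-1)^i}{\xi-z_i}=\frac{2\xi\Sigma}{T_K(\xi)}.$$

It remains to normalize $\beta$ and $w$. □

We now insert a random orthogonal matrix in every link of the chain. Let $v_0\in R^d$ and the $d\times d$ matrices $Q_1,\dots,Q_K$ be independent, with the following laws.

- **Case (a).** Put $m=s-1$, $N=\lfloor n/(4Km)\rfloor$ and $d=Nm$. Each $Q_j$ is block diagonal, with $N$ independent blocks that are Haar distributed in $O(m)$. The vector $v_0$ consists of $N$ independent uniform unit vectors of $R^m$.
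- **Case (b).** Put $d=N=\lfloor n/(4K)\rfloor$. Each $Q_j$ is a uniform permutation matrix, and $v_0$ is uniform in $\{\pm1\}^N$.

Set $v_j=Q_jv_{j-1}$, so that $\|v_j\|^2=N$ in both cases. The equations for the unknowns $x^{(0)},\dots,x^{(K)}\in R^d$ are

$$L_{j,j-1}Q_jx^{(j-1)}+L_{jj}x^{(j)}=\beta_jv_j/\sqrt N,\qquad j=0,\dots,K, \tag{9}$$

with the first term omitted for $j=0$. Each row has at most $s$ nonzeros.

Put $V_j=Q_K\cdots Q_{j+1}$, with $V_K=I$, and $V=\operatorname{diag}(V_0,\dots,V_K)$. The matrix of (9) is $V^T(L\otimes I)V$, so it has the singular values of $L$. The rows of one block equation are orthonormal. Rows of block equations whose indices differ by at least 2 are orthogonal.

Divide the processors into groups $0,\dots,q$, each with at least $\lfloor p/(q+1)\rfloor$ members. A group has room for at least $n/(2(q+1))$ rows. Assign block equation $j$ to group $j\bmod(q+1)$. Since $K\ge q+1$, the number of rows that a group receives is at most

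$$\Big\lceil\frac{K+1}{q+1}\Big\rceil d\le\frac{2K}{q+1}\cdot\frac n{4K}=\frac n{2(q+1)}.$$

Fill the remaining places with equations that set the remaining unknowns to zero. Each processor then has orthonormal rows, and the system belongs to $\mathcal S(n,p,s,\kappa)$. This is the distribution in Theorem 3.1.

Let $r_j$ be the residual of $\hat x$ in block equation $j$. By Lemma 5.1,

$$\sum_jw_jV_jr_j=(w^T\beta)\frac{v_K}{\sqrt N}-\theta\,\hat x^{(K)}.$$

The left side has norm at most $\|b-A\hat x\|$. Let $y$ be the unit vector in the direction of $\hat x^{(K)}$, or a fixed unit vector if $\hat x^{(K)}=0$. Projecting orthogonally to $y$, we obtain

$$\|\hat x-x^*\|_{HA}^2\ge\frac{1-Z}{T_K(\xi)^2},\qquad Z=\frac{(y^Tv_K)^2}{N}. \tag{10}$$

By Markov's inequality, Theorem 3.1 follows from the estimate

$$E\,Z\le\delta, \tag{11}$$

which is proved in Appendix A.

## 6 Conclusions and future topics

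For fixed $p$, $k$ and $\kappa$, a solver that sends $o(n\max\{s,\log n\})$ bits gains asymptotically at most one round over the accelerated block Cimmino method in the worst case. This remains true if it first builds a preconditioner within the same budget. With more processors than iterations, and in the range of Corollary 3.3, saving a fixed fraction of the rounds costs as much as sending the matrix, up to the word length.

Some questions remain open. For few processors the threshold in (7) contains the factor $(p-1)/K_\varepsilon$, and we do not know whether it can be removed. We have not closed the gap of one round in Corollary 3.2. Finally, when $s$ is bounded, the hard matrices in that corollary have an irregular pattern. It makes no claim about a fixed stencil, where multilevel methods can use the geometry.

## A Proof of Theorem 3.1

We write $\operatorname{Ent}$ for Shannon entropy and $\mathcal I$ for mutual information, both with natural logarithms. Case (a) needs two lemmas.

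Let $\nu$ be a law for $Q=\operatorname{diag}(Q^1,\dots,Q^N)$ with $Q^i\in O(m)$. Let $M=\operatorname{diag}(M^1,\dots,M^N)$ be its mean, and $D(\nu)$ its relative entropy with respect to the product of Haar measures. Put

$$\lambda=\frac8{m-1},\qquad\Psi(\nu)=-\ln\det(I-MM^T),\qquad\Phi(\nu)=D(\nu)-\frac{\Psi(\nu)}\lambda.$$

The function $\Psi$ is convex in $M$, because $I-MM^T$ is matrix concave and $\ln\det$ is concave and increasing.

**Lemma A.1.** *If $D(\nu)<\infty$, then $\|M\|_F^2\le\Psi(\nu)\le\lambda\Phi(\nu)$.*

**Proof of Lemma A.1.** Let $\psi(t)=-\ln(1-t^2)$. The first inequality follows from $t^2\le\psi(t)$. For the second it suffices to prove $D\ge(m-1)\Psi/4$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals, so we may take $N=1$.

Consider first a law on the unit sphere of $R^l$, $l\ge2$, with mean $z$ and finite relative entropy $D_0$ with respect to the uniform law. Then $\|z\|<1$. For $\|a\|<1$, the hyperbolic Poisson kernel $\big((1-\|a\|^2)/\|x-a\|^2\big)^{l-1}$ is a probability density with respect to the uniform law. Nonnegativity of relative entropy and Jensen's inequality give

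$$D_0\ge(l-1)\ln\frac{1-\|a\|^2}{1+\|a\|^2-2a^Tz}.$$

Choosing $a=z/(1+\sqrt{1-\|z\|^2})$, we obtain $D_0\ge\frac{l-1}2\psi(\|z\|)$.

By invariance of Haar measure, we may assume that $M$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_m\ge0$. Under Haar measure, column $i$ given the preceding columns is uniform on the unit sphere of a space of dimension $m-i+1$. The chain rule, the preceding bound and the convexity of $z\mapsto\psi(\|z\|)$ yield

$$D\ge\sum_{i=1}^{m-1}\frac{m-i}2\,\psi(\sigma_i)\ge\frac{m-1}4\sum_{i=1}^m\psi(\sigma_i).$$

The last step is Chebyshev's sum inequality for two decreasing sequences. □

**Lemma A.2.** *Let $Q$ have law $\nu$ with $D(\nu)<\infty$, and let $\zeta>0$. From $Q$ and independent coins one can generate an almost surely finite sequence of signs with the following properties. The conditional law $\nu'$ of $Q$ given the signs satisfies $E\,\Phi(\nu')\le\Phi(\nu)$. Moreover, if $M$ denotes the mean of $\nu'$, then for every block $i$ and every unit vector $u$,*

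$$\operatorname{Cov}_{\nu'}(Q^iu)\preceq\lambda\big(I-M^i(M^i)^T\big)+\zeta I. \tag{A.1}$$

**Proof of Lemma A.2.** Suppose that the current law, which we again call $\nu$, violates (A.1) in block $i$. Put $P=I-M^i(M^i)^T$, which is positive definite by Lemma A.1. There are unit vectors $u,z$ such that the variable $Y=z^T(Q^i-M^i)u$ satisfies

$$\gamma:=E\,Y^2>\lambda\,z^TPz+\zeta.$$

To make the choice measurable, take the first such triple $(i,u,z)$ in a fixed countable dense list.

Since $|Y|\le2$, we can draw a sign that equals $\pm1$ with conditional probability $(1\pm Y/2)/2$. Each sign has probability $1/2$, and the new laws are $(1\pm Y/2)\nu$. By $\ln(1+t)\le t$, the expected increase of $D$ is

$$\tfrac12E\Big[(1+\tfrac Y2)\ln(1+\tfrac Y2)+(1-\tfrac Y2)\ln(1-\tfrac Y2)\Big]\le\frac\gamma4.$$

The new means of block $i$ are $M^i\pm\Delta$, where $\Delta=E[YQ^i]/2$ and $z^T\Delta u=\gamma/2$. By concavity of $\ln\det$ and the Cauchy-Schwarz inequality, the expected increase of the contribution of this block to $\Psi$ is at least

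$$\ln\det P-\ln\det(P-\Delta\Delta^T)\ge\operatorname{tr}(\Delta^TP^{-1}\Delta)\ge\frac{(z^T\Delta u)^2}{z^TPz}\ge\frac{\lambda\gamma}4.$$

By convexity, the other contributions do not decrease in expectation. Thus one step does not increase $E\Phi$, and it increases $E\Psi$ by at least $\lambda\zeta/4$.

Repeat the step until (A.1) holds. For the process truncated after any number of steps, Lemma A.1 bounds $E\Psi$ by $\lambda$ times the initial value of $\Phi$. Hence the expected number of steps is finite. Since $\Phi\ge0$, Fatou's lemma gives the claim at termination. □

**Proof of Theorem 3.1.** We have to prove (11). The distribution of the system does not depend on the solver, so we may fix the solver's coins. Let $\Pi$ be the final contents of the board. The words are prefix-free, so the conditional entropy of a word given the earlier rounds is at most $\ln2$ times its expected length. In particular, $\operatorname{Ent}(\Pi)\le B\ln2$. Independence and the chain rule give

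$$\sum_{j=1}^K\mathcal I(Q_j;\ \Pi,v_0,Q_1,\dots,Q_{j-1})=\sum_{j=1}^K\mathcal I(Q_j;\Pi\mid v_0,Q_1,\dots,Q_{j-1})\le B\ln2. \tag{A.2}$$

We regard each group as a single party, whose data are its matrices $Q_j$. The vector $v_0$ is given to all parties after preprocessing. Because $\beta_j=0$ for $j\ge2$, each party can then form its part of $b$.

We shall repeatedly use the following standard fact.

(P) *Suppose that the data of the parties are conditionally independent given a record $\mathcal F$. Let each party announce a function of its data, of $\mathcal F$ and of fresh private coins. Then the pairs (data, announcement) are conditionally independent given $\mathcal F$. The data remain conditionally independent given the enlarged record, and the conditional law of a party's data depends only on $\mathcal F$ and on its own announcement.*

Let $\mathcal F_{-1}$ be the record of the preprocessing. By (P), the data of the parties are conditionally independent given $\mathcal F_{-1}$. The vector $v_0$ is independent of these data and of $\mathcal F_{-1}$.

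*Case (a), Step 1: an enlarged record.* Fix $\zeta>0$. For $t=0,\dots,k$, form $\mathcal F_t$ from $\mathcal F_{t-1}$ by adding:

1. the words of round $t$, of which there are none when $t=0$;
2. the vector $v_t$;
3. for each $j=t+1,\dots,t+q$, the signs of Lemma A.2, applied to the law of $Q_j$ given $\mathcal F_{t-1}$ and the words of its owner in round $t$.

These additions serve only the analysis and do not change the solver. The relative entropies needed in item 3 are almost surely finite, by the estimate in Step 4 applied inductively in $t$.

For $t\ge1$, the vector $v_t=Q_tv_{t-1}$ is an announcement of the owner of $Q_t$. Thus (P) applies at every time. Any $q+1$ consecutive matrices $Q_j$ have different owners.

Put

$$M_j(t)=E[Q_j\mid\mathcal F_t],\qquad G_j(t)=M_j(t)^TM_j(t),\qquad\mu_j(t)=E[v_j\mid\mathcal F_t],$$

and let $\Gamma_j(t)$ be the block diagonal part of $\operatorname{Cov}(v_j\mid\mathcal F_t)$.

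*Step 2: the covariances stay small.* Let $0\le t\le k$ and $t<j\le t+q$. Given $\mathcal F_t$, the matrix $Q_j$ is independent of $v_{j-1}$. Hence $\mu_j(t)=M_j(t)\mu_{j-1}(t)$. The law of total covariance and (A.1), applied in each block, give

$$\Gamma_j(t)\preceq M_j(t)\Gamma_{j-1}(t)M_j(t)^T+\lambda\big(I-M_j(t)M_j(t)^T\big)+\zeta I.$$

Since $\Gamma_t(t)=0$ and $\|M_j(t)\|\le1$, induction on $j$ gives $\Gamma_j(t)\preceq(\lambda+(j-t)\zeta)I$. Therefore

$$\Gamma_j(t)\preceq\lambda'I,\qquad\lambda'=\lambda+q\zeta,\qquad t\le j\le t+q. \tag{A.3}$$

This also holds for $t=-1$ and $j\ge0$. Indeed, given $\mathcal F_{-1}$ every block of $v_j$ is uniform, so $\mu_j(-1)=0$ and $\Gamma_j(-1)=I/m$.

*Step 3: the growth of the means.* Again let $0\le t\le k$ and $t<j\le t+q$, and condition on $\mathcal F_{t-1}$. By (P), $M_j(t)$ is determined by what the owner of $Q_j$ announces at time $t$. The vector $v_{j-1}$ depends only on the data of the other parties, and on $v_0$ if $t=0$. Hence $\mu_{j-1}(t)$ and $\Gamma_{j-1}(t)$ are determined by the remaining additions to the record. They are therefore conditionally independent of $M_j(t)$.

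The increment $\mu_{j-1}(t)-\mu_{j-1}(t-1)$ has conditional mean zero. Writing $f_j(t)=E\|\mu_j(t)\|^2$, we obtain

$$f_j(t)\le f_{j-1}(t-1)+e_j(t), \tag{A.4}$$

where

$$e_j(t)=E\big\|M_j(t)\big(\mu_{j-1}(t)-\mu_{j-1}(t-1)\big)\big\|^2=E\operatorname{tr}\Big[G_j(t)\big(\Gamma_{j-1}(t-1)-\Gamma_{j-1}(t)\big)\Big].$$

The last equality uses the same conditional independence, the law of total covariance, and the fact that $G_j(t)$ is block diagonal.

For a fixed $j\in\{1,\dots,K\}$, the admissible times run from $t_0(j)=\max\{0,j-q\}$ to $t_1(j)=\min\{k,j-1\}$. Summing by parts and dropping the final nonpositive term,

$$\sum_{t=t_0}^{t_1}e_j(t)\le E\operatorname{tr}\big[G_j(t_0)\Gamma_{j-1}(t_0-1)\big]+\sum_{t=t_0+1}^{t_1}E\operatorname{tr}\big[(G_j(t)-G_j(t-1))\Gamma_{j-1}(t-1)\big].$$

Since $M_j(t)$ is a martingale, $E[G_j(t)-G_j(t-1)\mid\mathcal F_{t-1}]\succeq0$. We may therefore use (A.3) in every term, and the sum telescopes:

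$$\sum_{t=t_0}^{t_1}e_j(t)\le\lambda'\,E\|M_j(t_1)\|_F^2. \tag{A.5}$$

For $l=1,\dots,q$, iterating (A.4) down to time $-1$ gives $f_{k+l}(k)\le\sum_{t=0}^ke_{t+l}(t)$. Also $f_K(k)\le f_{k+l}(k)$, because the matrices $M_j(k)$ are contractions. Summing over $l$ and using (A.5), we find

$$q\,f_K(k)\le\lambda'\sum_{j=1}^KE\|M_j(t_1(j))\|_F^2. \tag{A.6}$$

*Step 4: counting bits.* Fix $j$, and follow $\Phi$ of the conditional law of $Q_j$ from time $t_0-1$ to time $t_1$.

The record $\mathcal F_{t_0-1}$ is a function of $\Pi$, $v_0$, $Q_1,\dots,Q_{j-1}$ and independent coins. So initially $E\Phi\le E D=\mathcal I(Q_j;\mathcal F_{t_0-1})$, which is at most the $j$-th term of (A.2).

At times $t_0,\dots,t_1$, the owner of $Q_j$ announces only its words and the signs for $Q_j$. By (P), the other additions do not affect the law of $Q_j$. The signs do not increase $E\Phi$, by Lemma A.2. A word increases $ED$ by at most its conditional entropy, and it does not decrease $E\Psi$. So it increases $E\Phi$ by at most $\ln2$ times its expected length.

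Different matrices with the same owner have disjoint time intervals, so each word is counted at most once. Lemma A.1 and (A.2) now give

$$\sum_{j=1}^KE\|M_j(t_1(j))\|_F^2\le2\lambda B\ln2. \tag{A.7}$$

*Step 5: conclusion of case (a).* The unit vector $y=(y^1,\dots,y^N)$ in (10) is determined by $\mathcal F_k$. By (A.3), the conditional standard deviation of $y^Tv_K$ is at most $\sqrt{\lambda'}\sum_i\|y^i\|\le\sqrt{\lambda'N}$. Hence $EZ\le\lambda'+f_K(k)/N$. Insert (A.6) and (A.7), and let $\zeta\to0$:

$$EZ\le\frac8{m-1}+\frac{128\ln2\cdot B}{qN(m-1)^2}.$$

We have $m=s-1$ and $N\ge n/(8Km)$. For $s\ge10$, moreover, $8/(s-2)\le10/s$ and $s(s-1)/(s-2)^2\le90/64$. Since $1024\ln2\cdot90/64<1000$, this proves (11) in case (a).

For case (b) we need the following

**Lemma A.3.** *Let $v\in\{\pm1\}^N$ and an $N\times N$ permutation matrix $Q$ be independent, with arbitrary laws. Put $D=\ln N!-\operatorname{Ent}(Q)$. For every integer $r\ge1$,*

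$$\operatorname{Ent}(Qv\mid v)\ge\operatorname{Ent}(v)-\frac{D+2^r\ln(N+1)}r.$$

**Proof of Lemma A.3.** Let the columns of the $N\times r$ matrix $Y$ be independent copies of $v$, independent of $Q$. Let $\Omega(Y)$ be the size of the orbit of $Y$ under row permutations. An orbit is determined by the multiplicities of the $2^r$ possible rows, so

$$r\operatorname{Ent}(v)=\operatorname{Ent}(Y)\le2^r\ln(N+1)+E\ln\Omega(Y).$$

Given $Y$ and $QY$, there are at most $N!/\Omega(Y)$ possibilities for $Q$. Hence

$$\operatorname{Ent}(Q)\le\operatorname{Ent}(QY\mid Y)+\ln N!-E\ln\Omega(Y).$$

Finally, $\operatorname{Ent}(QY\mid Y)\le r\operatorname{Ent}(Qv\mid v)$ by subadditivity. Combining the three inequalities proves the lemma. □

*Case (b).* There are two parties, and $K=k+1$. Form $\mathcal F_t$ as in Step 1, without the signs. Put $h_t=\operatorname{Ent}(v_{t+1}\mid\mathcal F_t)$, so that $h_{-1}=N\ln2$.

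Let $\mathcal G_t$ consist of $\mathcal F_{t-1}$ and the words of the owner of $Q_{t+1}$ in round $t$. By (P), $v_t$ and $Q_{t+1}$ are independent given $\mathcal G_t$, and

$$\operatorname{Ent}(v_t\mid\mathcal G_t)=h_{t-1},\qquad h_t=\operatorname{Ent}(Q_{t+1}v_t\mid v_t,\mathcal G_t).$$

Applying Lemma A.3 conditionally on $\mathcal G_t$, we get

$$h_t\ge h_{t-1}-\frac{\mathcal I(Q_{t+1};\mathcal G_t)+2^r\ln(N+1)}r.$$

The record $\mathcal G_t$ is a function of $\Pi,v_0,Q_1,\dots,Q_t$. Sum over $t=0,\dots,k$, use (A.2), and take $r=\lceil\frac12\log_2N\rceil$. This gives

$$N\ln2-h_k=O\Big(\frac B{\ln N}+K\sqrt N\Big).$$

For a uniform sign vector $v$, a unit vector $y$ and an independent standard normal variable $g$,

$$E\,e^{(y^Tv)^2/4}=E\,e^{g\,y^Tv/\sqrt2}\le E\,e^{g^2/4}=\sqrt2.$$

The variational inequality for relative entropy, applied conditionally on $\mathcal F_k$, therefore yields

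$$E(y^Tv_K)^2\le4(N\ln2-h_k)+2\ln2.$$

So $EZ=O\big(B/(N\ln N)+K/\sqrt N\big)$. Since $n\ge16K^2$, we have $N\ge n/(8K)$ and $\ln N\ge\frac13\ln n$. This proves (11) in case (b), and completes the proof of the theorem. □

## References

[1] Arioli, M., Duff, I., Noailles, J., and Ruiz, D., A block projection method for sparse matrices, *SIAM J. Sci. Stat. Comput.* **13**, 47-70, 1992.

[2] Arjevani, Y. and Shamir, O., Communication complexity of distributed convex learning and optimization, *Advances in Neural Information Processing Systems* **28**, 2015.

[3] Azizan-Ruhi, N., Lahouti, F., Avestimehr, S., and Hassibi, B., Distributed solution of large-scale linear systems via accelerated projection-based consensus, arXiv:1708.01413, 2017.

[4] Bergamaschi, L., Moret, I., and Zilli, G., Inexact Quasi-Newton methods for sparse systems of nonlinear equations, *Future Generation Computer Systems* **18**, 41-53, 2001.

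[5] Bramley, R. and Sameh, A., Row projection methods for large nonsymmetric linear systems, *SIAM J. Sci. Stat. Comput.* **13**, 168-193, 1992.

[6] Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B., The gradient complexity of linear regression, arXiv:1911.02212, 2019.

[7] Dagan, Y., Kur, G., and Shamir, O., Space lower bounds for linear prediction in the streaming model, *Proc. Conference on Learning Theory*, 2019.

[8] Dereziński, M., Epperly, E.N., and Meyer, R.A., The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[9] Eldan, R., Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields* **176**, 737-755, 2020.

[10] Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G., Improving the bit complexity of communication for distributed convex optimization, arXiv:2403.19146, 2024.

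[11] Girish, U., Sinha, M., Tal, A., and Wu, K., Fourier growth of communication protocols for XOR functions, *Proc. IEEE Symposium on Foundations of Computer Science*, 2023.

[12] Greenbaum, A., Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.* **33**, 181-193, 1979.

[13] Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A., and Scutari, G., Optimal gradient sliding and its application to optimal distributed optimization under similarity, *Advances in Neural Information Processing Systems* **35**, 2022.

[14] Nemirovsky, A.S., Information-based complexity of linear operator equations, *J. Complexity* **8**, 153-175, 1992.

[15] Nisan, N. and Wigderson, A., Rounds in communication complexity revisited, *SIAM J. Comput.* **22**, 211-219, 1993.

[16] Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., and Massoulié, L., Optimal algorithms for smooth and strongly convex distributed optimization in networks, *Proc. International Conference on Machine Learning*, 2017.

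[17] Vempala, S.S., Wang, R., and Woodruff, D.P., The communication complexity of optimization, arXiv:1906.05832, 2019.
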